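\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathcal E}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\dive}{\operatorname{div}}

\title{The minimum effort of time-varying local gains\\ for contracting network systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how little effort suffices to make a nonlinear network
contracting when each of its $n$ state variables has its own non-negative
time-varying gain, and the norm may depend on space and time. The network
is time-invariant or periodic, evolves in a compact box containing the
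origin, and has an irreducible Jacobian~$A$ at the origin. We show that the
infimum of the average effort for contraction equals the infimum for the
weaker property of $k$-contraction, where $k$ is the first order at which
the additive compound of~$A$ is Metzler up to a change of signs. This order
is $1$, $2$, $n-1$ or $n$. For a convex cost and a time-invariant network
with an equilibrium at the origin, the infimum is the value of an explicit
convex program. For $k=n$ and a linear cost, negative divergence already
implies that the infimum is zero, although the overshoot may grow without
bound as it is approached. We apply the results to Hopfield and
FitzHugh--Nagumo networks.
\end{abstract}

\section{Introduction}
A simple way to control a large network is to damp every state variable by
a gain that acts on that variable alone. Damping consumes resources, such
as treatment in an epidemic or inhibition in a neural circuit, so one would
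like to know how much of it is really needed.

A natural design goal is contraction~\cite{LS}. A contracting network
forgets its initial condition at an exponential rate, and entrains to
periodic excitations~\cite{RdBS}. Ofir, Bullo and Margaliot~\cite{OBM}
posed the problem of finding the cheapest local gains that make a network
contracting, with the norm as one of the unknowns. They replaced the
Jacobian by a constant Metzler upper bound, and stabilized this bound
optimally by matrix balancing, following Ma, Liu and Olshevsky~\cite{MLO}.
This gives a feasible constant gain, which is optimal among constant gains
and norms in some cooperative cases. It does not give the true minimum in
general, as the bound discards the signs of the interactions. They also
proposed to study the problem for space- and time-dependent norms.

The main contribution of this paper is a solution of that problem when the
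gains, like the norm, may vary in time, and effort is averaged over time.
We assume one gain per state variable, time-invariant or periodic dynamics
on a compact box containing the origin, and an irreducible Jacobian~$A$ at
the origin. Linear networks on~$\R^n$ are included. Recall that a system is
$k$-contracting if it shrinks $k$-dimensional volumes~\cite{Mul,WKM}. We
prove that \emph{contraction costs no more than $k$-contraction}, where $k$
is determined by the signs of the entries of~$A$. Up to changes of sign of
the variables,
\begin{itemize}
\item $k=1$ if $A$ is cooperative;
\item $k=2$ if $A$ is a single ring with negative feedback;
\item $k=n-1$ if $A$ is competitive and not of the above types;
\item $k=n$ in all other cases.
\end{itemize}
Furthermore, $k$-contraction is only needed along one periodic trajectory.
For a convex cost and a time-invariant network with an equilibrium at the
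origin, this reduces the search over all gains and all norms to a convex
program in $n$ variables. In the case $k=n$, which occurs as soon as two
nodes act on each other with opposite signs, the constraint involves only
the divergence of the vector field. For example, a periodically forced
Hopfield network with such a pair of nodes, a strongly connected graph and
no self-loops can be made contracting with arbitrarily small average gain,
however large its weights are. The gains that we construct are open-loop
and periodic. They rely on a model of the whole network and on a common
clock, and their overshoot can be very large.

It has long been known that time variation adds power to decentralized
feedback~\cite{AM}. A trace condition also appears in Meerkov's vibrational
control of linear systems~\cite{Meerkov}, where all the matrix entries may
oscillate. Recent sufficient conditions for linear networks use vibrations
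of the edges~\cite{Qin}. These works use persistent zero-mean oscillations,
whose size is not charged. Here the gains are diagonal and non-negative,
and all of their activity is charged. Extremal Lyapunov exponents of
bilinear systems with bounded controls were studied in~\cite{CK}.

Our approach combines ideas from two areas. The first comes from smooth
dynamics. Ma\~n\'e~\cite{Mane} observed that small perturbations can mix
Lyapunov exponents that are not separated by a dominated splitting, and
this was developed in~\cite{BDP,BV,BB}. We borrow from~\cite{BV,BB} the
scheme of averaging two adjacent exponents at a time. Those papers may
perturb the derivative in any direction while keeping the orbit fixed, and
a local gain can do neither. The second comes from geometric control: large
conjugations isolate single entries of a matrix~\cite{JK}, and the
obstructions to controllability are invariant cones in exterior
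powers~\cite{CCSV}. In our setting the obstructions are the $k$-positive
systems of Weiss and Margaliot~\cite{WM}, up to signs. We link these ideas
by a family of short gain patterns that return the nonlinear network
exactly to a given state, and that can annihilate a chosen coefficient of
the characteristic polynomial of any monodromy matrix.

We use the following notation. The Euclidean norm and its induced norm are
$|\cdot|$ and $\|\cdot\|$. The spectral radius and spectral abscissa are
$\rho(\cdot)$ and $\alpha(\cdot)$. The unit vectors are $e_p$, the all-ones
vector is $\one$, and $s_+:=\max\{s,0\}$. A matrix $B$ is Metzler if it has
no negative off-diagonal entry, and \emph{sign-Metzler} if $\Sigma B\Sigma$
is Metzler for some diagonal $\Sigma$ with entries $\pm1$. The $j$th
multiplicative compound $P^{(j)}$ is the matrix of $j\times j$ minors
of~$P$. The $j$th additive compound is
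$A^{[j]}:=\frac{d}{d\varepsilon}(I+\varepsilon A)^{(j)}|_{\varepsilon=0}$.

\section{Problem formulation}
Consider the network
\begin{equation}\label{eq:net}
 \dot x_i=f_i(t,x)-u_i(t)x_i,\qquad i=1,\dots,n,
\end{equation}
with $n\ge2$. A \emph{gain} is a measurable, locally bounded function $u$
with values in $\R^n_{\ge0}$. Let $J:=\partial f/\partial x$. The following
is assumed throughout.

\begin{Assumption}\label{as:main}
\leavevmode
\begin{enumerate}
\item $f$ and $J$ are continuous on $\R\times\R^n$, and $1$-periodic in~$t$.
\item The state space is a compact box
$\Omega=\prod_i[\underline x_i,\overline x_i]$ containing the origin. Also,
$f_i\ge0$ on the face $x_i=\underline x_i$, and $f_i\le0$ on the face
$x_i=\overline x_i$.
\item The matrix $A:=J(0,0)$ is irreducible.
\end{enumerate}
\end{Assumption}

The first condition covers time-invariant networks and, after scaling time,
any period. The second makes $\Omega$ forward invariant under every gain.
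The model in~\cite{OBM} also allows several variables to share one scalar
gain. We do not treat that constraint: a subsystem with several variables
is given a diagonal gain matrix, which is still local.

Let $\Phi(t,s;x)$ be the derivative of the state at time $t$ with respect
to the state $x$ at time $s$. This \emph{transition matrix} solves
\[
 \dot\Phi=\big(J(t,x(t))-\diag(u(t))\big)\Phi,\qquad \Phi(s,s;x)=I.
\]
If $f=Ax$ then $\Phi$ does not depend on $x$, so a linear network on $\R^n$
is covered by taking $\Omega=\{0\}$.

Fix $\eta>0$. We say that a gain makes the network \emph{$j$-contracting
with rate $\eta$} if there exists $C$ such that
\begin{equation}\label{eq:contr}
 \|\Phi^{(j)}(t,s;x)\|\le Ce^{-j\eta(t-s)}
 \quad\text{for all }t\ge s\ge0,\ x\in\Omega .
\end{equation}
Thus, the rate is measured per dimension. For $j=1$ we say
\emph{contracting}, and call $C$ the overshoot. This is equivalent to
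contraction with rate $\eta$ in some space- and time-dependent norm that is
uniformly equivalent to the Euclidean one. Indeed, one may take
\[
 |\xi|_{s,x}:=\sup_{t\ge s}e^{\eta(t-s)}|\Phi(t,s;x)\xi| .
\]
As $\Omega$ is convex, any two solutions then approach each other at
rate~$\eta$. If $u$ has an integer period $T$, they all converge to one
$T$-periodic solution.

Fix a continuous cost $\psi:\R^n_{\ge0}\to\R_{\ge0}$. The main example is
the \emph{linear cost} $\psi(v)=w^Tv$ of~\cite{OBM}, with $w\in\R^n_{>0}$,
but quadratic costs, for instance, are allowed too. The \emph{effort} of a
gain is
\[
 \limsup_{T\to\infty}\frac1T\int_0^T\psi(u(t))\,dt .
\]
Let $\E_j(\eta)$ be the infimum of the effort over the gains that make the
network $j$-contracting with rate $\eta$. It is finite, as large constant
gains are feasible. Since $\|\Phi^{(j)}\|^{1/j}$ is the geometric mean of
the $j$ largest singular values of~$\Phi$,
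\begin{equation}\label{eq:chain}
 \E_1(\eta)\ge\E_2(\eta)\ge\dots\ge\E_n(\eta).
\end{equation}
Our goal is to find $\E_1(\eta)$. This looks hard because
\eqref{eq:contr} involves all the trajectories, and depends on the gain
through a product of non-commuting matrices. In contrast, $\E_n(\eta)$
depends only on traces.

The next section collects the linear algebra that we need.
Section~\ref{sec:main} contains the main results, Section~\ref{sec:app}
applies them to neural networks, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\subsection{Compound matrices}
We recall some standard facts~\cite{Mul}. We have
$(PQ)^{(j)}=P^{(j)}Q^{(j)}$ and $\|P^{(j)}\|\le\|P\|^j$. The eigenvalues of
$P^{(j)}$ [$A^{[j]}$] are the products [sums] of $j$ eigenvalues of $P$
[$A$]. If $\dot\Phi=F(t)\Phi$ then
$\frac{d}{dt}\Phi^{(j)}=F^{[j]}(t)\Phi^{(j)}$.

The rows and columns of $A^{[j]}$ are indexed by the $j$-subsets of
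$\{1,\dots,n\}$. Entry $(S,S)$ is $\sum_{i\in S}a_{ii}$. If
$S\setminus S'=\{p\}$ and $S'\setminus S=\{q\}$ then entry $(S,S')$ is
$\pm a_{pq}$, with a sign that depends only on the unordered pair
$\{S,S'\}$. All other entries vanish. In particular, $A^{[n]}=\trace(A)$.

The graph of a matrix $B$ has an edge $q\to p$, with the sign of $b_{pq}$,
whenever $p\ne q$ and $b_{pq}\ne0$. The sign of a walk is the product of
the signs of its edges.

\begin{Lemma}\label{lem:walk}
Let $A$ be irreducible and $1\le j\le n-1$. Then $A^{[j]}$ is irreducible.
If it is not sign-Metzler, then its graph contains walks of both signs from
any vertex to any vertex.
\end{Lemma}
\begin{proof}
View a $j$-subset as the positions of $j$ tokens. An edge of $A^{[j]}$
moves one token along an edge of $A$ to a free node. Given $S'\ne S$, pick
$q\in S'\setminus S$, $p\in S\setminus S'$, and a path from $q$ to $p$. Move
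the last token on this path to $p$, and then each earlier token on it to
the node just vacated. The net effect is to replace $q$ by $p$. Repeating
this leads from $S'$ to $S$.

If all closed walks are positive, then all walks from a fixed vertex to $S$
have the same sign $\sigma_S$, and
$\diag(\sigma)A^{[j]}\diag(\sigma)$ is Metzler. Otherwise, there is a
negative closed walk. Any two vertices are joined by a walk that meets it,
and inserting it changes the sign.
\end{proof}

\subsection{The first sign-Metzler compound}
Define the \emph{index} of $A$ by
\[
 \kappa(A):=\min\{j\ge1 : A^{[j]}\text{ is sign-Metzler}\}\le n .
\]
Suppose that $a_{pq}a_{qp}\ge0$ for all $p\ne q$. Forgetting the directions
of the edges then gives a signed graph $\Gamma$. We call $A$ a
\emph{negative ring} if $\Gamma$ is a single cycle through all $n\ge3$
nodes, with an odd number of negative edges.

\begin{Proposition}\label{prop:index}
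Let $A$ be irreducible. Then $\kappa(A)$ is given by the first case that
applies:
\[
 \kappa(A)=\begin{cases}
 1,& A\text{ is sign-Metzler},\\
 2,& A\text{ is a negative ring},\\
 n-1,& -A\text{ is sign-Metzler},\\
 n,&\text{otherwise}.
 \end{cases}
\]
In particular, $\kappa(A)=n$ if $a_{pq}a_{qp}<0$ for some $p\ne q$.
\end{Proposition}
\begin{proof}
If $a_{pq}a_{qp}<0$ then every $A^{[j]}$ with $j<n$ has two transposed
entries of opposite signs, so it is not sign-Metzler. Otherwise, the signed
graph of $A^{[j]}$ is the exterior power $\bigwedge^j\Gamma$
of~\cite{MRTZ}, and $A^{[j]}$ is sign-Metzler iff all the cycles of this
graph are positive. As $\Gamma$ is connected, \cite[Thm.~1]{MRTZ} states
the following. For $2\le j\le n-2$ this holds iff $\Gamma$ is a path, or a
cycle of sign $(-1)^{j-1}$. For $j=n-1$ it holds iff all even cycles of
$\Gamma$ are positive and all odd cycles are negative, that is, iff $-A$ is
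sign-Metzler. Paths and positive cycles have $\kappa(A)=1$, and the result
follows.
\end{proof}

\subsection{Periodic diagonal perturbations of a Metzler matrix}
Oscillating the diagonal of a Metzler matrix never improves its stability.
This is known (see~\cite{HSV} for parabolic equations). We include a short
proof based on balancing.

\begin{Lemma}\label{lem:avg}
Let $B$ be Metzler and irreducible, and let $q(t)$ be bounded and
$\tau$-periodic with zero mean. The transition matrix $P$ of
$\dot y=(B+\diag(q(t)))y$ over one period satisfies
$\rho(P)\ge e^{\tau\alpha(B)}$.
\end{Lemma}
\begin{proof}
Let $d,l$ be positive right and left Perron vectors of $B$ with $l^Td=1$,
and let $\pi_i:=l_id_i$. The Metzler matrix $W:=\diag(l)B\diag(d)$ is
balanced: its $i$th row and its $i$th column both sum to $\alpha(B)\pi_i$.
The solution with $y(0)=d$ remains positive. Let $\zeta_i:=\log(y_i/d_i)$.
Then
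\begin{align*}
 \pi^T\dot\zeta-\pi^Tq&=\sum_{i,p}W_{ip}e^{\zeta_p-\zeta_i}\\
 &\ge\sum_{i,p}W_{ip}(1+\zeta_p-\zeta_i)=\alpha(B).
\end{align*}
Hence $\max_i\zeta_i(N\tau)\ge N\tau\alpha(B)$ for every integer $N\ge1$,
and the claim follows by letting $N\to\infty$.
\end{proof}

\section{Main results}\label{sec:main}
Let $k:=\kappa(A)$. We first develop the auxiliary results that turn a
$k$-contracting gain into a contracting one. Let $L$, $M$ and $X$ be upper
bounds for $\|J\|$, $|f|$ and $|x|$ on $\R\times\Omega$. Since gains are
non-negative, for $t\ge s$ we have
\begin{align}
 \|\Phi(t,s;x)\|&\le\exp\Big(\int_s^t\big(L-\min_iu_i\big)\Big),
 \label{eq:Phi}\\
 |x_i(t)|&\le X\exp\Big(-\int_s^tu_i\Big)+M(t-s).\label{eq:x}
\end{align}

\subsection{Loops}
Let $\mathcal R\subseteq\Omega$ be the set of states that can be reached
from $x(0)=0$ at integer times $t\ge0$. By periodicity, a solution that is
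in $\mathcal R$ at an integer time is in $\mathcal R$ at all later integer
times. We need a state to which the network can be returned exactly.

\begin{Lemma}\label{lem:hub}
There exist $z\in\mathcal R$, $\delta>0$, an integer $\tau_0\ge1$, and gains
$r_x$ on $[0,\tau_0]$, defined for $x\in\mathcal R$ with $|x|\le\delta$,
such that $r_x$ steers $x$ to $z$. These gains are uniformly bounded, and
$x\mapsto r_x$ is continuous into $L^1$. If $f(t,0)\equiv0$ then
$\mathcal R=\{0\}$ and $z=0$.
\end{Lemma}

The proof is given in the appendix. Fix such a $z$. A \emph{loop} is a gain
$\ell$ on an interval $[0,\tau]$, with $\tau$ a positive integer, that
steers $z$ to $z$. Its \emph{monodromy} is $P:=\Phi(\tau,0;z)$. Let
\[
 \bar\psi(\ell):=\frac1\tau\int_0^\tau\psi(\ell(t))\,dt,\qquad
 \Lambda_j(\ell):=\frac1\tau\log\rho(P^{(j)}),
\]
and $\Lambda_0:=0$. Thus, $\Lambda_j$ is the sum of the $j$ largest Floquet
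exponents. Concatenating loops multiplies their monodromies.

Let $\tau_1:=\tau_0+1$. The constant gain $K\one$, applied for one time
unit, leads from any state to one with $|x_i|\le Xe^{-K}+M/K$ for all~$i$.
Fix $K\ge(L+\eta+1)\tau_1$ so large that this state has norm at most
$\delta$. Following this by the gain of Lemma~\ref{lem:hub} gives, for each
$x\in\mathcal R$, a \emph{reset} $d_x$ on $[0,\tau_1]$ that steers $x$ to
$z$. The resets are uniformly bounded. By~\eqref{eq:Phi}, under any of them
\begin{equation}\label{eq:reset}
 \|\Phi(\tau_1,0;y)\|\le e^{-(\eta+1)\tau_1}\quad\text{for all }y\in\Omega .
\end{equation}
In particular, $d_z$ is a loop.

\subsection{Mixing two Floquet exponents}
Say that square matrices $V_1,\dots,V_r$ \emph{span positively} if for
every $W\ne0$ there is an $i$ with $\trace(V_iW)>0$. By compactness of the
unit sphere, this property survives small perturbations of the $V_i$. It is
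also unaffected by scaling each $V_i$ by a positive number, and by
multiplying all of them on the left and on the right by fixed invertible
matrices.

Let $\mathcal G$ be the semigroup generated by the positive diagonal
matrices and the \emph{shears} $I+a_{pq}e_pe_q^T$, $p\ne q$.

\begin{Lemma}\label{lem:span}
For any $1\le j<k$ there exist $g_1,\dots,g_r\in\mathcal G$ such that
$g_1^{(j)},\dots,g_r^{(j)}$ span positively.
\end{Lemma}
\begin{proof}
The closure $\mathcal T$ of $\{g^{(j)}:g\in\mathcal G\}$ is a semigroup.
Take the diagonal matrix with entries $1$ on a $j$-subset $S$ and
$\varepsilon$ elsewhere, and let $\varepsilon\to0$. This shows that
$e_Se_S^T\in\mathcal T$. If $S\setminus S'=\{p\}$ and $S'\setminus S=\{q\}$,
then entry $(S,S')$ of $(I+a_{pq}e_pe_q^T)^{(j)}$ is $A^{[j]}_{SS'}$.
Multiplying by $e_Se_S^T$ on the left and by $e_{S'}e_{S'}^T$ on the right
gives $A^{[j]}_{SS'}e_Se_{S'}^T\in\mathcal T$.

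Now multiply such matrices along walks. As $A^{[j]}$ is not sign-Metzler,
Lemma~\ref{lem:walk} implies that $\mathcal T$ contains both a positive and
a negative multiple of $e_Se_{S'}^T$, for all $S,S'$. These finitely many
matrices span positively, and so do sufficiently close approximations of
the form $g^{(j)}$.
\end{proof}

The next result realizes these matrices by loops of the nonlinear network.

\begin{Proposition}\label{prop:mix}
For any $1\le j<k$ there is a uniformly bounded family of loops of length
$\tau_1$ with the following property. For every $P\in\R^{n\times n}$, the
monodromy $G$ of some loop in the family satisfies
\begin{equation}\label{eq:zero}
 \trace\big((GP)^{(j)}\big)=0 .
\end{equation}
\end{Proposition}
\begin{proof}
Take $g_1,\dots,g_r$ from Lemma~\ref{lem:span}. By inserting identity
matrices, write each as a product of the same number $m$ of generators. For
small $h>0$ we define a gain $u^i$ on $[0,1]$ for each $g_i$, and start the
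network from $z$.

The gain vanishes on $[0,1-(m+1)h]$. As $h\to0$, the transition matrix over
this interval tends to an invertible matrix $G_0$ that does not depend
on~$i$. Divide the remaining time into $m+1$ slots of length $h$. In the
first slot let $u^i=h^{-2}\one$. The transition matrix over it is
$e^{-1/h}(I+O(h))$. By~\eqref{eq:x}, in all the later slots
\begin{equation}\label{eq:small}
 |x(t)|\le\sqrt n\,\big(Xe^{-1/h}+M(m+1)h\big),
\end{equation}
whatever gain is used there. Therefore, $J(t,x(t))\to J(1,0)=A$ uniformly
on these slots.

Each later slot realizes one factor of $g_i$, from right to left. Let
$\varphi:[0,h]\to\R^n$ be piecewise linear with $\varphi(0)=0$, and use the
gain $\dot\varphi+K_\varphi\one$, with the constant $K_\varphi$ large enough
to make it non-negative. The transition matrix over the slot is
$e^{-K_\varphi h}e^{-\diag(\varphi(h))}Y(h)$, where
\begin{equation}\label{eq:Y}
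 \dot Y=e^{\diag(\varphi)}Je^{-\diag(\varphi)}\,Y,\qquad Y(0)=I .
\end{equation}
For a diagonal factor $D$, take $\varphi$ linear with
$e^{-\diag(\varphi(h))}=D$. Then $Y(h)\to I$. For the shear
$I+a_{pq}e_pe_q^T$, let $\varphi$ move linearly from $0$ to
\[
 \tfrac12\log(1/h)\,(e_p-e_q)
\]
during $[0,h^2]$, stay there, and return linearly to $0$ during
$[h-h^2,h]$. On the two ramps the coefficient matrix in~\eqref{eq:Y} is
$O(1/h)$. Between them its entry $(p,q)$ is $J_{pq}/h$, and all its other
entries are $O(h^{-1/2})$. It thus differs from $h^{-1}a_{pq}e_pe_q^T$ by
$o(1)$ in $L^1([0,h])$. Gronwall's inequality gives
\[
 Y(h)\to\exp(a_{pq}e_pe_q^T)=I+a_{pq}e_pe_q^T .
\]
We conclude that a positive multiple of the transition matrix of $u^i$ over
$[0,1]$ tends to $g_iG_0$.

For a probability vector $\theta\in\R^r$, apply the gain
$\sum_i\theta_iu^i$. The resulting state $x=x(1)$ is in $\mathcal R$ and
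satisfies~\eqref{eq:small}. For small $h$ we may therefore append $r_x$, and
obtain a loop with monodromy $G_\theta$. As $h\to0$, the transition matrix
of the appended part tends to the transition matrix $G_1$ of $r_0$ from the
origin. Hence a positive multiple of $G_{e_i}$ tends to $G_1g_iG_0$. Fix $h$
so small that $G_{e_1}^{(j)},\dots,G_{e_r}^{(j)}$ span positively.

With $h$ fixed, the loops are uniformly bounded and $G_\theta$ is
continuous in $\theta$. For any $P$, the function
$\theta\mapsto\trace(G_\theta^{(j)}P^{(j)})$ is non-negative at one vertex
of the simplex and non-positive at one vertex, so it has a zero.
\end{proof}

We call $d_z$ and the loops of Prop.~\ref{prop:mix}, for all $j<k$,
\emph{auxiliary loops}. They have a common bound. An
\emph{$\varepsilon$-modification} of a loop $\ell$ is a concatenation of
copies of $\ell$ and auxiliary loops, in which the latter take at most a
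fraction $\varepsilon$ of the time. Note that an $\varepsilon$-modification
of an $\varepsilon'$-modification is an
$(\varepsilon+\varepsilon')$-modification.

\begin{Proposition}\label{prop:equal}
Let $\ell$ be a loop with $\Lambda_k(\ell)\le-k\eta$. For any
$\varepsilon>0$ it has an $\varepsilon$-modification $\ell'$ with
$\Lambda_1(\ell')\le-\eta+\varepsilon$.
\end{Proposition}
\begin{proof}
Fix $1\le j<k$, and a loop $\ell_0$ with monodromy $P$. Let $\ell_N$ consist
of $N$ copies of $\ell_0$, followed by a loop from Prop.~\ref{prop:mix}
whose monodromy satisfies $\trace((GP^N)^{(j)})=0$. By~\eqref{eq:Phi},
$\|G\|\le e^{L\tau_1}$, so Gelfand's formula gives
\begin{equation}\label{eq:up}
 \limsup_{N\to\infty}\Lambda_i(\ell_N)\le\Lambda_i(\ell_0),
 \qquad i=0,\dots,n .
\end{equation}
Order the eigenvalues of $GP^N$ so that $|\mu_1|\ge\dots\ge|\mu_n|>0$. The
sum of all the products of $j$ of them vanishes. Every such product other
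than $\mu_1\cdots\mu_j$ has modulus at most
$|\mu_1\cdots\mu_{j-1}\mu_{j+1}|$. Therefore,
$|\mu_j|\le\binom nj|\mu_{j+1}|$. Taking logarithms and dividing by the
length of $\ell_N$ yields
\[
 2\Lambda_j(\ell_N)\le\Lambda_{j-1}(\ell_N)+\Lambda_{j+1}(\ell_N)+O(1/N).
\]
Combining this with~\eqref{eq:up} gives
\begin{equation}\label{eq:half}
 \limsup_{N\to\infty}\Lambda_j(\ell_N)\le
 \frac{\Lambda_{j-1}(\ell_0)+\Lambda_{j+1}(\ell_0)}2 .
\end{equation}

Let $\mathcal B$ be the set of vectors $(\beta_0,\dots,\beta_k)$, with
$\beta_0=\beta_k=0$, such that for every $\varepsilon>0$ some
$\varepsilon$-modification of $\ell$ satisfies
\[
 \Lambda_i\le-i\eta+\beta_i+\varepsilon,\qquad i=0,\dots,k .
\]
This set is closed, and it is not empty as $\Lambda_k(\ell)\le-k\eta$.
By~\eqref{eq:up} and~\eqref{eq:half}, it is invariant under the operation
that replaces $\beta_j$ by $(\beta_{j-1}+\beta_{j+1})/2$, for any
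$1\le j<k$. Apply these operations in the order $j=1,\dots,k-1$. By
induction, the new $|\beta_j|$ is at most $1-2^{-j}$ times the old
$\max_i|\beta_i|$. Repeating this sweep gives a sequence in $\mathcal B$
that tends to zero. Thus $0\in\mathcal B$, which proves the claim.
\end{proof}

\subsection{The minimum effort}
We can now state the main result.

\begin{Theorem}\label{thm:main}
Suppose that~\eqref{eq:net} satisfies Assumption~\ref{as:main}. Let
$k=\kappa(A)$, $\eta>0$, and let $\psi\ge0$ be any continuous cost. Then:
\begin{enumerate}
\item $\E_1(\eta)=\dots=\E_k(\eta)=\E^*$, where
\begin{equation}\label{eq:star}
 \E^*:=\inf\{\bar\psi(\ell):\ell\text{ is a loop},\
 \Lambda_k(\ell)\le-k\eta\}.
\end{equation}
\item For any loop $\ell$ with $\Lambda_k(\ell)\le-k\eta$ and any
$\varepsilon>0$, there is an $\varepsilon$-modification of $\ell$ whose
periodic repetition makes the network contracting with rate $\eta$ on all
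of~$\Omega$.
\end{enumerate}
\end{Theorem}
\begin{proof}
We begin with statement~2). Let $0<\varepsilon<\eta/2$, and take $\ell'$
from Prop.~\ref{prop:equal}. Denote its length by $\tau$, and its flow map
by $\Pi:\Omega\to\Omega$. Then $\Pi(z)=z$ and
$\rho(D\Pi(z))\le e^{(\varepsilon-\eta)\tau}$. Hence there are a norm
$|\cdot|_*$, and a ball $U$ around $z$ in this norm, such that
\[
 \|D\Pi(x)\|_*\le e^{(2\varepsilon-\eta)\tau}<1
 \quad\text{for all }x\in U\cap\Omega .
\]
The set $U\cap\Omega$ is convex, so $\Pi$ maps it into itself. The flow map
of $d_z$ fixes $z$, and by~\eqref{eq:reset} it is a contraction
of~$\Omega$. Thus, $m$ copies of $d_z$ map $\Omega$ into $U\cap\Omega$ for
all large~$m$.

Consider $m:=\lceil3\varepsilon N\tau/\tau_1\rceil$ copies of $d_z$ followed
by $N$ copies of $\ell'$. The total length is $T=m\tau_1+N\tau$. For large
$N$ and every $x\in\Omega$,
\begin{align*}
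 \|\Phi(T,0;x)\|&\le C_*e^{-(\eta+1)m\tau_1}e^{(2\varepsilon-\eta)N\tau}\\
 &\le C_*e^{-\varepsilon N\tau}e^{-\eta T}\le e^{-\eta T},
\end{align*}
where $C_*$ depends only on the norm $|\cdot|_*$. Repeat this gain with
period $T$, and use~\eqref{eq:Phi} on incomplete periods. This
gives~\eqref{eq:contr} for $j=1$, with $C=e^{2(L+\eta)T}$. For large $N$ one
period is a $5\varepsilon$-modification of $\ell$. As $\varepsilon$ is
arbitrary, this proves statement~2).

The auxiliary loops have a common bound, so the effort of this periodic
gain is at most $\bar\psi(\ell)+O(\varepsilon)$. Hence $\E_1(\eta)\le\E^*$.

By~\eqref{eq:chain}, it remains to show that $\E^*\le\E_k(\eta)$. Let $u$
satisfy~\eqref{eq:contr} for $j=k$, and fix an integer $m\ge1$ with
$Ce^{-km\tau_1}\le1$. Starting from $z$, apply $u$ on $[0,N]$, then the
reset $d_{x(N)}$, and then $m-1$ copies of $d_z$. This is a loop of length
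$N+m\tau_1$. By~\eqref{eq:reset}, its monodromy satisfies
\[
 \|P^{(k)}\|\le Ce^{-k\eta N}e^{-k(\eta+1)m\tau_1}
 \le e^{-k\eta(N+m\tau_1)} ,
\]
so it is feasible in~\eqref{eq:star}. The resets have bounded total cost.
Letting $N\to\infty$ shows that $\E^*$ is at most the effort of~$u$.
\end{proof}

\begin{Remark}\label{rem:const}
Suppose that a constant gain $v$ makes the network $k$-contracting with
rate $\eta$. The proof produces a periodic gain that makes it contracting
with the same rate, and that equals $v$ outside an arbitrarily small
fraction of the time. The peak value of this gain stays bounded as the
fraction tends to zero. The savings therefore do not come from ever taller
impulses, and this is why the result holds for any continuous cost.
\end{Remark}

\subsection{Explicit solutions}
When the origin is an equilibrium, the infimum over loops becomes a
finite-dimensional problem.

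\begin{Theorem}\label{thm:convex}
In addition to Assumption~\ref{as:main}, suppose that $f(t,0)=0$ and
$J(t,0)=A$ for all $t$, and that $\psi$ is convex. Let $k=\kappa(A)$. Then
$\E_1(\eta)$ is the value of the convex program
\begin{equation}\label{eq:prog}
\begin{aligned}
 \inf_{v\in\R^n_{\ge0}}\quad&\psi(v),\\
 \mathrm{s.t.}\quad&\frac1k\sum_{i=1}^k
 \operatorname{Re}\lambda_i(A-\diag(v))\le-\eta ,
\end{aligned}
\end{equation}
where the eigenvalues are ordered by decreasing real part.
\end{Theorem}
\begin{proof}
The sum in~\eqref{eq:prog} is $\alpha(B_v)$, where
$B_v:=(A-\diag(v))^{[k]}$. The diagonal of $B_v$ is affine in $v$, and its
other entries are those of $A^{[k]}$. Thus, one matrix $\Sigma$ makes every
$\Sigma B_v\Sigma$ Metzler. The spectral abscissa of a Metzler matrix is
convex in its diagonal~\cite{Cohen}, so the program is convex.

Here $z=0$, and every gain of integer length is a loop. The constant loop
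$v$ has $\Lambda_k=\alpha(B_v)$, so $\E^*$ is at most the value
of~\eqref{eq:prog}. Conversely, let $\ell$ be feasible in~\eqref{eq:star},
and let $v$ be its mean. Along $\ell$, the compound $\Phi^{(k)}$ evolves
according to $B_v$ plus a diagonal matrix with zero mean.
Lemmas~\ref{lem:walk} and~\ref{lem:avg} give
$\alpha(B_v)\le\Lambda_k(\ell)\le-k\eta$, with equality in the first step if
$k=n$. Thus $v$ is feasible in~\eqref{eq:prog}, and
$\psi(v)\le\bar\psi(\ell)$ by Jensen's inequality. Thm.~\ref{thm:main}
completes the proof.
\end{proof}

For $k=1$ and a linear cost, \eqref{eq:prog} is the problem
of~\cite{MLO,OBM} for the Metzler matrix $\Sigma A\Sigma$. Whenever their
balancing formula gives a non-negative vector, it therefore gives the
infimum over all time-varying gains and norms. The matrix to be balanced is
the Jacobian at the equilibrium, rather than a bound over the state space.

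For $k=n$ no equilibrium is needed. Let
\[
 \Delta_-:=\int_0^1\min_{x\in\Omega}\dive f\,dt,\qquad
 \Delta_+:=\int_0^1\max_{x\in\Omega}\dive f\,dt .
\]

\begin{Theorem}\label{thm:div}
Suppose that Assumption~\ref{as:main} holds and $\kappa(A)=n$. Then
$\E_1(\eta)$ is the infimum of $\bar\psi(\ell)$ over the loops for which
\begin{equation}\label{eq:div}
 \frac1\tau\int_0^\tau\big(\one^T\ell(t)-\dive f(t,x(t))\big)\,dt\ge n\eta ,
\end{equation}
where $x(\cdot)$ is the trajectory from $z$. For a linear cost, with
$w_{\min}:=\min_iw_i$,
\begin{equation}\label{eq:divb}
 w_{\min}(n\eta+\Delta_-)_+\le\E_1(\eta)\le w_{\min}(n\eta+\Delta_+)_+ .
\end{equation}
\end{Theorem}
\begin{proof}
By Liouville's formula, the left-hand side of~\eqref{eq:div} is
$-\Lambda_n(\ell)$. The first claim is thus Thm.~\ref{thm:main}, and the
lower bound in~\eqref{eq:divb} follows from it. The constant gain
$(n\eta+\Delta_+)_+$, placed on a node of least weight, makes the network
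$n$-contracting with rate $\eta$. As $\E_1=\E_n$, this gives the upper
bound.
\end{proof}

In particular, \eqref{eq:divb} is an exact formula when the divergence does
not depend on the state. If $\Delta_+<0$ then $\E_1(\eta)=0$ for all
$\eta\le|\Delta_+|/n$.

\begin{Example}
Let $f=Ax$, $n\ge3$ and $\psi(v)=\one^Tv$. In the first two cases below,
symmetry and convexity allow us to restrict~\eqref{eq:prog} to multiples
of~$\one$.
\begin{enumerate}
\item If $A=\one\one^T-I$ then $k=1$ and $\E_1=n(n-1+\eta)$.
\item If $A=I-\one\one^T$ then $k=n-1$. The $n-1$ largest eigenvalues
equal~$1$, so $\E_1=n(1+\eta)$.
\item If one off-diagonal entry of $\one\one^T-I$ is changed to $-1$ then
$k=n$, and $\E_1=n\eta$.
\end{enumerate}
The three networks have the same Metzler bound, so the design
in~\cite{OBM} spends $n(n-1+\eta)$ on each of them.
\end{Example}

\begin{Example}
Consider the negative ring $f_1=-x_n$, $f_i=x_{i-1}$ for $i\ge2$, with
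$n\ge3$ and $\psi(v)=\one^Tv$. Here $k=2$, and the dominant eigenvalues of
$A$ are $e^{\pm\mathrm i\pi/n}$. Cyclic symmetry gives
$\E_1=n(\cos(\pi/n)+\eta)$. This is attained by the uniform constant gain
given by the classical secant criterion~\cite{AS}, so no time-varying gain
improves on it.
\end{Example}

The last result shows that the order $k$ in Thm.~\ref{thm:main} cannot be
increased, and that a vanishing effort has a price.

\begin{Proposition}\label{prop:sharp}
Let $f=Ax$ with $A$ irreducible, let $k=\kappa(A)$, and let the cost be
linear.
\begin{enumerate}
\item If $k<n$ and $\E_1(\eta)>0$ then $\E_{k+1}(\eta)<\E_1(\eta)$.
\item If $\alpha(A)>-\eta$ then there exists $c_0>0$ such that any gain
that makes the network contracting with rate $\eta$ and overshoot $C$ has
effort at least $c_0/(1+\log C)$.
\end{enumerate}
\end{Proposition}
\begin{proof}
Let $v\ne0$ be a minimizer of~\eqref{eq:prog}. By the Perron--Frobenius
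Theorem, $B_v$ has only one eigenvalue of maximal real part, counting
multiplicity. Hence the eigenvalues of $A-\diag(v)$ satisfy
$\operatorname{Re}\lambda_{k+1}<\operatorname{Re}\lambda_k\le-\eta$. The mean
of the $k+1$ largest real parts is then smaller than $-\eta$. This remains
true for the cheaper gain $(1-\varepsilon)v$ with small $\varepsilon>0$,
which proves statement~1).

To prove statement~2), pick $\beta\in(-\eta,\alpha(A))$ that is not the real
part of an eigenvalue of $A$. By the inertia theorem~\cite{OS}, there is a
symmetric $H$ with a positive eigenvalue such that
$(A-\beta I)^TH+H(A-\beta I)$ is positive definite. Then so is
$e^{-2\beta}e^{A^T}He^A-H$. By continuity, there exists $\nu>0$ such that
$e^{-2\beta}\Phi^TH\Phi-H$ is positive semidefinite for the transition
matrix $\Phi$ over any unit interval with $\int\one^Tu\le\nu$. Suppose that
$N$ consecutive unit intervals have this property. Chaining the
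inequalities, and testing on a top eigenvector of $H$, shows that the
transition matrix over their union has norm at least $e^{\beta N}$. Thus
$N\le\log C/(\beta+\eta)$. The effort is therefore at least
$w_{\min}\nu/(1+\log C/(\beta+\eta))$.
\end{proof}

\section{Applications}\label{sec:app}
Consider first the Hopfield network
\[
 f(t,x)=-x+W\tanh(x)+r(t),
\]
where $\tanh$ acts entrywise and the input $r$ is continuous and
$1$-periodic. Assume that $W$ is irreducible with zero diagonal, and that
$W_{pq}W_{qp}<0$ for some pair of neurons. Any sufficiently large cube
centered at the origin can serve as $\Omega$. Here $A=W-I$, $\kappa(A)=n$
and $\dive f\equiv-n$. For a linear cost, Thm.~\ref{thm:div} gives
\[
 \E_1(\eta)=n\,w_{\min}\,(\eta-1)_+ .
\]
The answer depends on neither the weights nor the input. Every rate up to
that of an isolated neuron can be achieved with arbitrarily small effort,
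even if the uncontrolled network is multistable or chaotic. Constant gains
cannot do this. Indeed, let $r=0$ and $W=sW_0$ with $\alpha(W_0)>0$.
Stability of the origin under a constant gain $v$ requires
$\alpha(W_0-\diag(v)/s)\le1/s$, so the effort grows at least linearly as
$s\to\infty$.

Consider next the network of $N$ FitzHugh--Nagumo neurons studied
in~\cite{OBM}. Without control, it is
\begin{align*}
 \dot x_i&=c\Big(x_i+y_i-\frac{x_i^3}3+r(t)\Big)
          +\gamma\sum_{p\in\mathcal N_i}(x_p-x_i),\\
 \dot y_i&=-(x_i-a+by_i)/c ,
\end{align*}
where $x_i$ is a voltage, $y_i$ is a recovery variable, and $\mathcal N_i$
is the set of neurons that feed neuron $i$. Assume that $a\ge0$,
$b,c,\gamma>0$, that $r$ is continuous and $1$-periodic, and that the graph
is strongly connected. Give a gain to each of the $n=2N$ variables, and let
$\psi(v)=\one^Tv$. The box $|x_i|\le X_0$, $|y_i|\le(X_0+a)/b$ satisfies
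Assumption~\ref{as:main} for all large $X_0$.

The variables $x_i$ and $y_i$ act on each other with opposite signs, so
$\kappa(A)=n$. Let $\bar d:=\frac1N\sum_i|\mathcal N_i|$ be the mean
in-degree. Then
\[
 \dive f=N\Big(c-\frac bc-\gamma\bar d\Big)-c\sum_ix_i^2 ,
\]
and Thm.~\ref{thm:div} yields, for every $\eta>0$,
\begin{equation}\label{eq:fhn}
 \E_1(\eta)\le N\Big(c-\frac bc+2\eta-\gamma\bar d\Big)_+ .
\end{equation}
If $a=0$ and $r=0$ then $z=0$, and~\eqref{eq:div} shows that equality
holds. By Remark~\ref{rem:const}, the bound can be approached with gains
that act on the recovery variables during an arbitrarily small fraction of
the time.

The design in~\cite{OBM} uses constant gains on the voltages only, and a
constant norm. It requires $\eta\le b/c$, and its total effort is
$N(c+\eta)$ for any graph. In that range the bound~\eqref{eq:fhn} is smaller
whenever the graph has an edge. It decreases with the strength of the
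coupling, and vanishes once $\gamma\bar d\ge c-b/c+2\eta$.

\section{Conclusion}\label{sec:conc}
We studied the least average effort with which time-varying local gains can
make a network contracting in a space- and time-dependent norm. Under
Assumption~\ref{as:main}, it equals the least effort for $k$-contraction,
where $k\in\{1,2,n-1,n\}$ is determined by the signs of a single Jacobian.
The cooperative case leads back to matrix balancing. Apart from
cooperative, competitive and ring structures, the only constraint is the
one imposed by Liouville's formula.

The infimum is approached by gains with long periods, and we have given no
robustness margins for them. In view of Prop.~\ref{prop:sharp}, it would be
useful to find the least effort under a prescribed overshoot or model
uncertainty. Another open direction is the case where several variables
must share one gain, or where some variables have none.

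\subsection*{Appendix: Proof of Lemma~\ref{lem:hub}}
The set $\Theta:=\{t>0:J(t,0)\text{ is irreducible}\}$ is open and contains
the positive integers. Consider all pairs $(t_0,y)$ such that
$t_0\in\Theta$ and some gain steers $x(0)=0$ to $x(t_0)=y$. Choose one for
which the support $S:=\{i:y_i\ne0\}$ has maximal size. If $S$ is empty, as
happens when $f(t,0)\equiv0$, then $\mathcal R=\{0\}$. In this case take
$z=0$, $\tau_0=1$ and $r_0=0$.

Suppose that $S$ is not empty. We claim that $S=\{1,\dots,n\}$. If not,
irreducibility gives $p\notin S$ and $q\in S$ with $J_{pq}(t_0,0)\ne0$. The
function $s\mapsto f_p(t_0,sy_qe_q)$ has a nonzero derivative at $s=0$, so
it is nonzero at some $s\in(0,1)$. By continuity, $f_p(t_0,Dy)\ne0$ for some
diagonal matrix $D$ with diagonal entries in $(0,1)$. The uncontrolled
solution through $(t_0,Dy)$ then has support containing $S\cup\{p\}$ at some
slightly later time $t_1\in\Theta$. Now steer the origin to $y$, apply the
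gains $-h^{-1}\log D_{ii}$ on $[t_0,t_0+h]$, and then the zero gain. The
state at time $t_0+h$ is $Dy+O(h)$. For small $h$, the support at time $t_1$
thus contains $S\cup\{p\}$, a contradiction.

Hence no entry of $y$ vanishes. Let $u^0$ be a gain that steers $0$ to $y$
on $[0,t_0]$. It steers $x\in\Omega$ to a state $y(x)$ that is continuous
in~$x$. Choose $\delta>0$ such that $3/4\le y_i(x)/y_i\le2$ for all $i$
whenever $|x|\le\delta$. On $[t_0,t_0+h]$ consider the path
\[
 \xi_i(t):=y_i(x)\Big(\frac{y_i}{2y_i(x)}\Big)^{(t-t_0)/h}.
\]
Each $\xi_i(t)$ lies between $y_i/2$ and $y_i(x)$, so $\xi(t)\in\Omega$ and
$|\xi_i(t)|\ge|y_i|/2$. This path solves~\eqref{eq:net} for
\[
 u_i(t)=\frac{f_i(t,\xi(t))}{\xi_i(t)}+\frac1h\log\frac{2y_i(x)}{y_i}
 \ge-\frac{2M}{|y_i|}+\frac1h\log\frac32 .
\]
Fix $h$ so small that the right-hand side is non-negative for all~$i$. Then
$u$ is a gain, it is uniformly bounded, and it depends continuously on~$x$.
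All these paths end at $y/2$. Let $r_x$ consist of $u^0$, then $u$, and then
the zero gain up to an integer time $\tau_0\ge t_0+h$. The final state $z$
does not depend on $x$, and taking $x=0$ shows that $z\in\mathcal R$. \qed

\end{document}
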